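# Tabular $Q$-learning Tolerates a Change of Basis up to a Sharp Radius and Is Turing Complete Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular $Q$-learning converges on every sufficiently explored finite Markov decision process (MDP), yet it can diverge when the same table is written in another basis. We determine how large a change of basis it tolerates. Suppose there are $N$ state-action pairs and $m$ uniformly explored actions, and that $\kappa=\frac12-\frac{\log(1/\gamma)}{\log m}$ is positive, where $\gamma$ is the discount factor. If the feature matrix is within order $N^{-\kappa}/\log^2N$ of the identity in spectral norm, the algorithm converges almost surely on every such MDP. At distance $O(N^{-\kappa})$ there is a single MDP on which it simulates any Turing machine, and convergence from a given initial table is undecidable. A target network with truncation repairs every change of basis. We show that this repair can fail once a constant number of the $N$ basis vectors are removed, which answers two questions of Chen, Clarke and Maguluri in the negative.

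## 1. Introduction

The convergence of tabular $Q$-learning (Watkins and Dayan, 1992; Tsitsiklis, 1994) is a basic theorem of reinforcement learning (RL). How much of it survives function approximation is a long-standing question (Sutton, 1999). Chen, Clarke and Maguluri (2022) point out that the divergent example of Baird (1995) involves no approximation at all, since its features form a complete basis. They show that a target network restores convergence for complete bases, and that adding truncation gives an error bound for arbitrary features.

Their work leaves two boundaries unlocated. The first is the point at which a change of basis makes the classical algorithm fail, so that a repair is needed. The second is the point at which the repaired algorithm stops converging. Our contributions are as follows.

- **A Sharp Stability Radius.** Classical $Q$-learning tolerates changes of basis of size $N^{-\kappa}$ and no larger, up to a factor $\log^2N$. The guarantee holds however uneven the stationary distribution is. Since the radius tends to zero, no fixed degree of near-orthonormality of the features ensures stability.
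- **Universality Just Outside the Radius.** At distance $O(N^{-\kappa})$ from the identity, the algorithm can carry out arbitrary computations. This happens although the features represent every function, the Bellman equation has a unique solution, and the condition number of the basis tends to one.
- **The Limits of Target Network and Truncation.** With $N-O(1)$ nearly orthonormal features that represent $Q^*$ exactly, the truncated projected Bellman equation can have several solutions, and convergence of its fixed-point iteration is undecidable. Uniqueness and convergence were left open in Appendix D.1 of Chen, Clarke and Maguluri (2022).

### 1.1. Related Work

**Sufficient Conditions for Convergence.** Known conditions include negative drift (Melo, Meyn and Ribeiro, 2008), diagonal dominance (Achiam, Knight and Abbeel, 2019; Lim and Lee, 2025), and a bound on a joint spectral radius (Lee and Lim, 2026). The closest to our positive result is that of Achiam et al., who also work with the Gram matrix of the features. In spectral norm, their condition gives a radius of order $N^{-1/2}$ times the ratio of the smallest to the largest stationary probability. That ratio can be exponentially small in $N$. We remove it and find the correct exponent. Weighted $\ell_q$ contraction of Bellman operators, one ingredient of our proof, appears in Chen et al. (2021) and Yang, Lim and Lee (2026).

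**Target Networks with Complete Features.** Chen, Clarke and Maguluri (2022) and Che et al. (2024) show that target networks stabilize complete or over-parameterized features. Our results identify when such stabilization is needed.

**Computation by Dynamical Systems.** Piecewise linear recurrent networks are Turing complete (Siegelmann and Sontag, 1995), and their stability is undecidable (Blondel et al., 2001). Baeumer and Kresin (2026) prove a continuous-time result of this kind. Andrade, Frongillo and Piliouras (2023) prove Turing completeness for learning in games. We borrow the use of two alternately updated registers from Branicky (1995). The new difficulty is that our dynamics cannot be chosen freely. They must be a vanishing perturbation of a contraction, and they must come from a stationary trajectory.

## 2. Background on RL and $Q$-Learning

Consider an MDP with finite state space $\mathcal S$, a set $\mathcal A$ of $m\ge2$ actions, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Put $N=|\mathcal S||\mathcal A|$. The optimal $Q$-function $Q^*$ is the unique fixed point of the Bellman operator
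$$[\mathcal H(Q)](s,a)=\mathcal R(s,a)+\gamma\sum_{s'}P_a(s,s')\max_{a'}Q(s',a').$$

Let $\Phi\in\mathbb R^{N\times d}$ have rows $\phi(s,a)^\top$. Along one trajectory of a behavior policy $\pi_b$, classical semi-gradient $Q$-learning sets $Q_k=\Phi\theta_k$ and
$$\theta_{k+1}=\theta_k+\alpha_k\phi(S_k,A_k)\Big(\mathcal R(S_k,A_k)+\gamma\max_{a'}Q_k(S_{k+1},a')-Q_k(S_k,A_k)\Big).\tag{1}$$
The tabular algorithm is the case $\Phi=I$. We impose no normalization on the rows, since scaling $\Phi$ only rescales the stepsizes.

Let $\mu$ be the stationary distribution of $\{S_k\}$, and let $D$ be diagonal with entries $\mu(s)\pi_b(a|s)$. With $K=\Phi\Phi^\top$, the mean dynamics of the error $x=Q-Q^*$ are
$$\dot x=F(x):=KD\,(\Gamma(x)-x),\qquad \Gamma(x):=\mathcal H(Q^*+x)-Q^*.\tag{2}$$

Let $\lceil\cdot\rceil$ truncate each coordinate to $[-r,r]$, where $r=1/(1-\gamma)$. Let $\mathrm{Proj}$ be the $D$-orthogonal projection onto the range of $\Phi$. When its inner loop is solved exactly, $Q$-learning with target network and truncation is the iteration
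$$\hat Q_{t+1}=\lceil\mathrm{Proj}\,\mathcal H(\hat Q_t)\rceil.\tag{3}$$
Its fixed-point equation is the *truncated projected Bellman equation*.

We write $z_+=\max(z,0)$. An unmarked norm $\|\cdot\|$ is the Euclidean or spectral norm.

## 3. Stability Guarantees and Their Sharpness

This section states the results. All proofs are in the Appendix.

### 3.1. Convergence Inside the Radius

**Assumption 3.1.** The chain $\{S_k\}$ is irreducible and aperiodic, and $p:=\min_{s,a}\pi_b(a|s)>0$.

Define
$$\kappa=\frac12-\frac{\log(1/\gamma)}{\log(1/p)},\qquad \ell=1+\text{(the least integer}\ge\log_2N).$$
When $\gamma^2<p$, the operator $\mathcal H$ contracts in the $D$-weighted Euclidean norm, and the usual negative drift argument applies to every basis. We study the regime $\gamma^2>p$, that is, $\kappa>0$. It includes every behavior policy as soon as $\gamma>1/\sqrt2$.

Call the stepsizes *admissible* if they are non-increasing, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

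**Theorem 3.1.** *Suppose that Assumption 3.1 holds, $\kappa>0$, and*
$$\|\Phi\Phi^\top-I\|\le\frac{1-\gamma}{36\,\ell^2N^{\kappa}}.\tag{4}$$
*Then (2) is globally exponentially stable. For all admissible stepsizes and every initialization, the iterates of (1) satisfy $Q_k\to Q^*$ almost surely.*

The theorem allows $d>N$. For square $\Phi$, condition (4) holds when $\|\Phi-I\|$ is at most one third of its right-hand side.

### 3.2. Universality Outside the Radius

In the next two theorems, $\pi_b$ is uniform, so $p=1/m$. The discount factor is any rational number in $(m^{-1/2},1)$.

**Theorem 3.2.** *There is a constant $C=C(\gamma,m)$ such that the following holds whenever $|\mathcal S|$ is large enough. There exist an MDP with rational data satisfying Assumption 3.1, and an invertible rational matrix $\Phi$ with*
$$\|\Phi-I\|\le CN^{-\kappa},$$
*such that from any Turing machine $\mathcal M$ one can compute a ball of initial tables, with rational center and positive rational radius, having these properties.*

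1. *If $\mathcal M$ does not halt, every solution of the mean dynamics starting in the ball converges to $Q^*$. If $\mathcal M$ halts, every such solution is unbounded.*
2. *Given a rational $\epsilon>0$, one can also compute an integer $k_0$ such that (1), started at the center with $\alpha_k=1/(k+k_0)$, behaves in the same way with probability at least $1-\epsilon$.*

The MDP and the basis do not depend on $\mathcal M$. Given the initial table and $k_0$, no algorithm can therefore distinguish convergence with probability at least $0.99$ from divergence with probability at least $0.99$.

Let $\delta^*(N)$ be the supremum of those $\delta$ for which $Q_k\to Q^*$ almost surely whenever $\|\Phi-I\|\le\delta$. Here convergence is required for all uniformly explored MDPs of size $N$ satisfying Assumption 3.1, all initializations, and all admissible stepsizes. The two theorems give the following.

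**Corollary 3.1.** *For large $N$,*
$$\frac{1-\gamma}{108\,\ell^2}\,N^{-\kappa}\le\delta^*(N)\le CN^{-\kappa}.$$

### 3.3. Target Network and Truncation

For invertible $\Phi$, iteration (3) is value iteration. It converges on every instance of Theorem 3.2, and Chen, Clarke and Maguluri (2022) give finite-sample bounds for its stochastic version. A few missing basis vectors change the picture.

**Theorem 3.3.** *There is an absolute constant $J$ such that the following holds whenever $|\mathcal S|$ is large enough. There exist a rational MDP satisfying Assumption 3.1, and a feature matrix obtained by deleting $J$ columns from a rational matrix within $O(N^{-\kappa})$ of $I$, with these properties.*

1. *$Q^*$ lies in the range of $\Phi$, and (3) has a fixed point other than $Q^*$.*
2. *From any Turing machine $\mathcal M$ one can compute an initial target $\hat Q_0$ in the range of $\Phi$ such that $\hat Q_t\to Q^*$ if $\mathcal M$ does not halt, and $\hat Q_t$ has no limit if $\mathcal M$ halts.*

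## 4. The Reason that a Small Change of Basis Destabilizes $Q$-Learning

**Summary.** Section 4.1 gives the Lyapunov function behind Theorem 3.1. Section 4.2 builds an MDP that amplifies a small overlap between features, and both constructions lead to the exponent $\kappa$. Section 4.3 shows that the amplified overlaps act as the connections of a programmable network.

### 4.1. A Lyapunov Function in Triangular Coordinates

The Bellman operator contracts in the $D$-weighted $\ell_q$-norm once $\gamma p^{-1/q}<1$. Converting a spectral bound into an $\ell_q$ bound costs a factor $N^{1/2-1/q}$, which equals $N^\kappa$ at the critical value of $q$.

This alone does not prove Theorem 3.1, because a small matrix can have a huge norm after weighting by $D$. The remedy is to order the state-action pairs by stationary probability and to factor $K$ into triangular matrices. In the resulting coordinates, weighting shrinks the off-diagonal entries.

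**Proposition 4.1.** *Under the hypotheses of Theorem 3.1, there are $q\in[2,\infty)$ and a triangular matrix $Z$ such that $\|x\|_*=\|(I+Z)^{-1}x\|_q$ satisfies, along (2),*
$$\frac{d}{dt}\|x\|_*\le-\frac{(1-\gamma)\min_iD_{ii}}{2\ell}\,\|x\|_*.$$

### 4.2. An MDP that Amplifies Feature Overlap

Consider a line of $n$ states that can be traversed only by choosing one particular action each time. Its entrance is visited about $m^n$ times as often as its exit, while values travel back from the exit with attenuation $\gamma^n$. We feed the entrance from about $m^n$ states. A feature that averages over those states with total weight $\gamma^{-n}$ undoes the attenuation, and its Euclidean norm is only of order $\gamma^{-n}m^{-n/2}\asymp N^{-\kappa}$.

To make this precise, define a *network* to be a set of $J$ nodes, each of which is a *relay* or an *integrator*. Relay $i$ has rational input weights $W_{ij}$. An integrator has at most one *source*, which is a relay, and different integrators have different sources.

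**Example 4.1.** Fix a network, a rational $\omega\in(0,\gamma)$, and integers $n$ and $L\ge2n$. Let $\bar W=\max(1,\max_i\sum_j|W_{ij}|)$, and set
$$M=\lfloor m^n/J\rfloor,\quad c=8\bar W\gamma^{-n-1},\quad\delta^2=\frac{2c^2}{M},\quad A=\frac{c\gamma^{n+1}}{2(1-2\delta^2)\prod_{l=1}^n(1-m^{-l})}.$$
Since $\gamma^2m>1$, we have $\delta\le1/4$ for large $n$, and then $A\ge\bar W$. Actions other than action 1 are called *side actions*.

The MDP has a *hub* $o$ and a *corridor* of $L$ states. At the hub, action 1 stays and the side actions enter the corridor. In the corridor every action moves forward. The last corridor state leads to the *interior*, according to a distribution specified below.

The interior contains a state $s_j=s_{j,0}$ and a line $s_{j,1},\dots,s_{j,n}$ for each node $j$. It also contains two groups $\mathcal G_i^\pm$ of $M$ states for each relay $i$. Side actions in the interior lead to $o$. Action 1 acts as follows, with all remaining probability sent to $o$.

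| From | To | Probability |
|---|---|---|
| a state of $\mathcal G_i^\pm$ | $s_{j,n}$ | $(\mp W_{ij})_+/A$ |
| $s_{j,l}$ with $l\ge2$ | $s_{j,l-1}$ | $1$ |
| $s_{j,1}$ | $s_j$ | $1/4$ |
| $s_i$, for an integrator $i$ with source $j$ | $s_j$ | $\omega/\gamma$ |

Assign the *rate* $\rho(s)=1$ to integrator states, $\rho(s)=2$ to relay and group states, and $\rho(s_{j,l})=m^l$ for $l\ge1$. The corridor enters each interior state $s$ with probability proportional to
$$m\rho(s)-\sum_{s'\text{ interior}}\rho(s')P_1(s',s).\tag{5}$$

All rewards are $1/2$, except that side actions at the hub have reward $0$. The matrix $\Phi$ equals the identity, except that for each relay $i$, row $(s_i,1)$ also has the entries $\pm c/M$ in the columns $(s,1)$ with $s\in\mathcal G_i^\pm$.

**Lemma 4.1.** *Example 4.1 satisfies Assumption 3.1, and $\max_s\mu(s)\le1/n$. There is $\beta>0$ such that every interior pair $(s,a)$ has stationary probability $\beta\rho(s)$, and $(o,1)$ has stationary probability at least $4M\beta$. The matrix $\Phi$ is invertible, and $\|\Phi-I\|=\delta$.*

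### 4.3. The Error Runs a Network

In Example 4.1, $Q^*$ equals $r/2$ everywhere except at the side actions of the hub, where it is smaller by $1/2$. Write $V(s)=\max_aQ(s,a)-r/2$ and $h=V(o)$. Thus $V(s)=\max_ax(s,a)$ for $s\ne o$. We measure time in units of $1/\beta$.

One relay $w$ will be used to trigger divergence. The *cut system* is (2) with two changes: $h$ is replaced by $x(o,1)$, and $V(s_w)$ is replaced by the maximum of $x(s_w,\cdot)$ over side actions. Define
$$\Psi(z)=-\frac{(1-2\delta^2)z}{(z+2)^2+2\delta^2z}\prod_{l=1}^n\frac{1-m^{-l}}{1+zm^{-l}},$$
and let $\psi$ be the function on $[0,\infty)$ with Laplace transform $\Psi(z-1)$.

**Proposition 4.2.** *For an absolute constant $C_0$,*
$$\int\psi=1,\qquad\int_0^\infty|\psi(t)|e^{t/4}dt\le C_0,\qquad\Psi(1)\le-\tfrac1{100}.\tag{6}$$
*Let $\bar y\in\mathbb Q^J$ satisfy $\bar y_i\ge1$ for integrators and $\bar y_i=\sum_{j\ne w}W_{ij}(\bar y_j)_+$ for relays. For large $n$, one can compute a rational vector $\bar x$ with the following property.*

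*Let $x$ solve the cut system with $\|x(0)-\lambda\bar x\|\le\lambda\varepsilon$, where $\lambda>0$ and $\varepsilon$ is small. Put $y_j(t)=\lambda^{-1}e^tx(s_j,1)$ for $t\ge0$, and $y_j(t)=\bar y_j$ for $t<0$. Then*
$$\begin{aligned}y_i&=\psi*\textstyle\sum_{j\ne w}W_{ij}(y_j)_++O(\varepsilon e^{-t/4})&&\text{for a relay }i,\\ \dot y_i&=\omega\,(y_j)_++O(\varepsilon e^{-t/4})&&\text{for an integrator }i\text{ with source }j.\end{aligned}\tag{7}$$
*For an integrator without a source, only the error term is present. Every interior error is $O(\lambda e^{-t}\sup_{t'\le t}\|y(t')\|)$. The implied constants depend only on the instance.*

When $\omega$ is small, the integrators move slowly and convolution with $\psi$ is close to the identity. The rescaled error then follows a piecewise linear differential equation of our choice, while the error itself decays. We program it to run a counter machine. If the machine halts, the relay $w$ becomes positive and starts an unstable feedback loop.

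## 5. Conclusion and Future Work

Tabular $Q$-learning is stable under changes of basis of size about $N^{-\kappa}$, and just beyond that size its convergence is undecidable. A target network with truncation removes the dependence on the basis, but its convergence can be lost when a constant number of basis vectors are missing.

Three questions remain. The first is whether the factor $\log^2N$ in Corollary 3.1 can be removed. The second is whether Theorem 3.2 has an almost sure version, or one for general stepsizes. The third is whether Theorem 3.3, proved here for exact inner loops, holds for sampled inner loops or with a single missing basis vector.

## Appendix A. Handling the Markovian Noise

We use the Poisson equation in the standard way (Benveniste, Métivier and Priouret, 1990). Let $Y_k=(S_k,A_k,S_{k+1})$, with stationary law $\nu$. Then (1) reads $x_{k+1}=x_k+\alpha_kF_{Y_k}(x_k)$, where each $F_y$ is Lipschitz and $F=\sum_y\nu(y)F_y$. Define
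$$U_k^y=\sum_{j\ge k}\alpha_j(\mathbb I_{\{Y_j=y\}}-\nu(y)),\qquad\eta_k=\max_y(|U^y_k|+|U^y_{k+1}|),\qquad\check x_k=x_k+\sum_yU_k^yF_y(x_k).$$

**Lemma A.1.** *For admissible stepsizes, $\eta_k\to0$ almost surely, and*
$$\check x_{k+1}=\check x_k+\alpha_k(F(\check x_k)+e_k),\qquad\|e_k\|+\|\check x_k-x_k\|\le C\eta_k(1+\|x_k\|).\tag{8}$$
*If $\alpha_k=1/(k+k_0)$, then with probability at least $1-Ck_0^{-1/3}$ we have $\eta_k\le(k+k_0)^{-1/3}$ for all $k$. The constant $C$ depends only on the instance.*

*Proof.* The Poisson equation writes $\mathbb I_{\{Y_j=y\}}-\nu(y)$ as a bounded martingale difference plus $g(Y_j)-g(Y_{j+1})$, for some function $g$. By summation by parts, the second part contributes $O(\alpha_k)$ to $U^y_k$. The martingale series converges almost surely, so $\eta_k\to0$.

For $\alpha_k=1/(k+k_0)$, Burkholder's inequality gives $\mathbb E[\eta_k^8]\le C(k+k_0)^{-4}$. Markov's inequality and a union bound give the last claim.

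Finally, direct substitution yields
$$\check x_{k+1}-\check x_k=\alpha_kF(x_k)+\sum_yU^y_{k+1}\big(F_y(x_{k+1})-F_y(x_k)\big).$$
Since $\|x_{k+1}-x_k\|\le C\alpha_k(1+\|x_k\|)$, Lipschitz continuity gives (8). ∎

## Appendix B. Proof of Theorem 3.1

### B.1. Analysis of the Mean Dynamics (Proof of Proposition 4.1)

**Contraction.** Write $D_i=D_{ii}$ and $\|x\|_{q,D}^q=\sum_iD_i|x_i|^q$. By Jensen's inequality and stationarity,
$$\|\Gamma(x)\|_{q,D}^q\le\gamma^q\sum_{s'}\mu(s')\max_{a'}|x(s',a')|^q\le\frac{\gamma^q}{p}\|x\|_{q,D}^q.$$
Choose $1/q=(\frac12-\kappa)(1-1/\ell)$. Then $2<q<\infty$, and
$$\gamma p^{-1/q}=\gamma^{1/\ell}\le1-\frac{1-\gamma}{\ell},\qquad N^{1/2-1/q}\le\sqrt2\,N^\kappa.\tag{9}$$

**Factorization.** Order the pairs so that $D_1\ge\dots\ge D_N$, and put $E=K-I$. The following bound is classical (see Drmač, Omladič and Veselić, 1994), and we include its short proof.

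Let $\mathcal T$ keep the strictly lower triangular part of a matrix and half of its diagonal. Repeated bisection writes the strictly lower part as a sum of $\ell-1$ matrices, each made of submatrices with disjoint rows and columns. Hence $\|\mathcal T(B)\|\le\ell\|B\|$ for every matrix $B$.

Since $4\ell^2\|E\|\le1$, the map $Z\mapsto\mathcal T(E-ZZ^\top)$ preserves the ball of radius $2\ell\|E\|$. By Brouwer's theorem it has a fixed point $Z$ there. This matrix is lower triangular and satisfies $Z+Z^\top=E-ZZ^\top$, that is,
$$K=(I+Z)(I+Z)^\top.$$

**Weighted norms.** The $\|\cdot\|_{q,D}$ operator norm of $B$ is the $\ell_q$ operator norm of $D^{1/q}BD^{-1/q}$. Let $\Omega_b$ have entries $e^{-b|\log D_i-\log D_j|}$. By triangularity,
$$D^{1/q}ZD^{-1/q}=Z\circ\Omega_{1/q},\qquad D^{1/q}(D^{-1}Z^\top D)D^{-1/q}=Z^\top\circ\Omega_{1-1/q},$$
where $\circ$ is the entrywise product.

Each $\Omega_b$ is positive semidefinite with unit diagonal, so by Schur's inequality this product does not increase the spectral norm. The $\ell_q$ operator norm is at most $N^{1/2-1/q}$ times the spectral norm. By (4) and (9), both $Z$ and $D^{-1}Z^\top D$ therefore have $\|\cdot\|_{q,D}$ operator norm at most
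$$\sigma:=3\ell N^\kappa\|E\|\le\frac{1-\gamma}{12\ell}.$$

**Drift.** Let $y=(I+Z)^{-1}x$. Then $\dot y=(I+Z^\top)D(\Gamma(x)-x)=D(-y+e)$, where
$$e=\Gamma(x)-Zy+D^{-1}Z^\top D(\Gamma(x)-x).$$
Since $\|x\|_{q,D}\le(1+\sigma)\|y\|_{q,D}$, we obtain
$$\|e\|_{q,D}\le(\gamma^{1/\ell}+6\sigma)\|y\|_{q,D}\le\Big(1-\frac{1-\gamma}{2\ell}\Big)\|y\|_{q,D}.$$
Hölder's inequality now gives
$$\frac1q\frac d{dt}\|y\|_q^q=\sum_iD_i|y_i|^{q-2}y_i(-y_i+e_i)\le-\frac{1-\gamma}{2\ell}\|y\|^q_{q,D}.$$
As $\|y\|_{q,D}^q\ge\min_iD_i\,\|y\|_q^q$, the proposition follows. ∎

### B.2. Putting Together

Proposition 4.1 gives global exponential stability. Because $q\ge2$, the function $\|\cdot\|_*^2$ has a Lipschitz gradient. Hence there is $b>0$ with $\|x+\alpha F(x)\|_*\le(1-b\alpha)\|x\|_*$ for all $x$ and all small $\alpha$. By Lemma A.1, almost surely,
$$\|\check x_{k+1}\|_*\le(1-b\alpha_k)\|\check x_k\|_*+o(\alpha_k)(1+\|\check x_k\|_*).$$
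Since $\sum_k\alpha_k=\infty$, it follows that $\check x_k\to0$, and therefore $x_k\to0$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1. Proof of Lemma 4.1

The quantities (5) are nonnegative. They vanish at $s_{j,l}$ for $1\le l<n$. The subtracted sum is at most $2JM\le m^{n+1}$ at $s_{j,n}$, at most $m/4+1\le m$ at $s_j$, and zero at group states.

The interior is acyclic, so its balance equations determine the stationary masses from the inflow. By (5), their solution is $\mu(s)=\beta m\rho(s)$ for some $\beta>0$. Thus every state is reachable from $o$. Every state also leads to $o$, which has a self-loop, so Assumption 3.1 holds.

Between two entries into the corridor, the chain takes at least $2n$ steps. In that time it visits the hub at most twice on average, and every other state at most once. Hence $\mu(s)\le1/n$. It also visits at most one group state, so $\mu(o)$ is at least the total mass of the groups, which is at least $4Mm\beta$.

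The nonzero rows of $\Phi-I$ have disjoint supports and norm $\delta$. Moreover $(\Phi-I)^2=0$, so $\Phi$ is invertible. ∎

### C.2. Proof of Proposition 4.2

**The kernel.** We have $\int\psi=\Psi(-1)=1$. After the shift $z\mapsto z-1$, the $l$-th factor of the product is the transform of an exponential density with rate $m^l-1\ge2^l-1$. The $e^{t/4}$-moments of these densities have a bounded product.

For $\delta\le1/4$, the roots of $(z+2)^2+2\delta^2z$ are real and below $-3/2$. The remaining factor is therefore the transform of a function bounded by $C(1+t)e^{-t/2}$. This proves the moment bound. Also
$$-\Psi(1)\ge\frac7{73}\prod_{l\ge1}\frac{1-2^{-l}}{1+2^{-l}}>\frac1{100}.$$

**The equations.** An interior pair that does not appear in a modified row of $\Phi$ obeys the tabular equation
$$\dot x(s,a)=\rho(s)\big(\gamma\,\mathbb E[V(s')\mid s,a]-x(s,a)\big).\tag{10}$$
For a relay $i$, put $x_i=x(s_i,1)$ and
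$$b_i=\frac cM\Big(\sum_{s\in\mathcal G_i^+}x(s,1)-\sum_{s\in\mathcal G_i^-}x(s,1)\Big).$$
Then $x_i-b_i$ is the error in the weight of column $(s_i,1)$. The mean dynamics of the weights give
$$\dot x_i-\dot b_i=2(\gamma h-x_i),\qquad\dot b_i=2(U_i-b_i)+2\delta^2(\gamma h-x_i),\tag{11}$$
where
$$U_i=-\frac{c\gamma}{A}\sum_jW_{ij}V(s_{j,n})+O(c|h|).$$
Each pair $(s,1)$ with $s\in\mathcal G_i^\pm$ obeys (10) with the extra term $\pm2(c/M)(\gamma h-x_i)$.

By (11), the transfer function from $U_i$ to $x_i$ is $2z/((z+2)^2+2\delta^2z)$. If $V=x(\cdot,1)$ along line $j$, the transfer function from $V(s_j)$ to $V(s_{j,n})$ is $\frac14\gamma^n\prod_l(1+zm^{-l})^{-1}$. By the choice of $A$, the total transfer function from $V(s_j)$ to $x_i$ is $W_{ij}\Psi(z)$.

**The initial table.** Set $\bar x(s_i,1)=\bar y_i$ for integrators. On action 1 in the lines, groups and relays, let $\bar x$ be the state that these stable linear systems reach at time $0$ under the past inputs $h=0$, $V(s_w)=0$, and $V(s_j)=e^{-t}(\bar y_j)_+$ for $j\ne w$. Set all other coordinates to zero. This vector is rational, and it is nonnegative on the lines.

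**The error terms.** The cut system is positively homogeneous, so take $\lambda=1$. By Lemma 4.1, $h$ decays at rate at least $4M(1-\gamma)\ge2$, so $h=O(\varepsilon e^{-2t})$. Side-action errors are then $O(\varepsilon e^{-t})$ at integrator states and $O(\varepsilon e^{-3t/2})$ elsewhere in the interior. This has three consequences.

- At a relay $j\ne w$, we have $V(s_j)=(x_j)_++O(\varepsilon e^{-3t/2})$. Also $V(s_w)=O(\varepsilon e^{-3t/2})$.
- At an integrator, (10) gives the second equation of (7). Hence $y_i\ge1-O(\varepsilon)$, and action 1 is always maximal.
- Along each line, induction using (10) gives $x(\cdot,1)\ge-O(\varepsilon e^{-3t/2})$. Hence $V=x(\cdot,1)+O(\varepsilon e^{-3t/2})$.

All poles of the line, group and relay equations lie below $-3/2$. These discrepancies and the initial perturbation therefore change $x_i$ by $O(\varepsilon e^{-5t/4})$. This proves the first equation of (7). The same stability gives the bound on the interior errors. ∎

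### C.3. Programming the Network

There is a fixed counter machine, together with a computable map from Turing machines to its initial configurations that preserves halting (Minsky, 1967). Encode a configuration as an integer vector $X$ that lists the indicator of the control state and then the counters. Make the halting state absorbing, and denote its indicator by $X^{\rm halt}$.

Each control state tests at most one counter. The events "the control state is $i$" and "the control state is $i$ and its counter is zero" both have the form $f(X)\ge1$, where $f$ is a coordinate or a difference of two coordinates. One step of the machine is therefore
$$X_{j+1}=X_j+\Delta(X_j),$$
where $\Delta$ is a fixed integer combination of functions $(3f-1)_+-(3f-2)_+$. This formula makes $\Delta$ bounded and Lipschitz on the whole space. Within sup-distance $1/6$ of any configuration, $\Delta$ is constant and has sup-norm at most $1$. Fix an integer $B\ge\sup\|\Delta\|_\infty+4$.

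Write $\tilde f=\psi*f$ and $\mathrm{sat}(z)=(z+1)_+-(z-1)_+-1$. One integrator has no source and initial value $1$, and it supplies the constants. A *register* is the difference of two integrators. We use scalar registers $u,v,g$ and vector registers $\xi,\zeta$, with the following sources.

| Register | Sources of its two integrators | Initial value |
|---|---|---|
| $u$ | $\pm\psi*(-\mathrm{sat}(\tilde v)+\frac12\mathrm{sat}(\tilde u))$ | $0$ |
| $v$ | $\pm\psi*(\mathrm{sat}(\tilde u)+\frac12\mathrm{sat}(\tilde v))$ | $-R$ |
| $\zeta$ | $\psi*\big(u-B\pm\frac12(\xi+\Delta(\tilde\xi)-\zeta)\big)$ | $X_0$ |
| $\xi$ | $\psi*\big(-u-B\pm\frac12(\zeta-\xi)\big)$ | $X_0$ |
| $g$ | $\psi*(\xi^{\rm halt}-\frac12)$, and no source | $0$ |

Each positive part inside $\mathrm{sat}$ or $\Delta$ is supplied by one further relay. The relay $w$ has input $g-G-200(y_w)_+$ and feeds no other node. Its self-input is absent in the cut system. The weights do not depend on $X_0$, and a vector $\bar y$ as in Proposition 4.2 is computed by evaluating the relays in order.

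We choose the constants in the order $G$, $R$, $\omega$, $n$, $\varepsilon$. In this subsection, $C$ and $O(\omega)$ hide constants that depend only on the counter machine. We take $\varepsilon$ to be a sufficiently small multiple of $1/(1+\|X_0\|)$.

The constant integrator equals its limit, which is $1+O(\varepsilon)$, up to $O(\varepsilon e^{-t/4})$. After dividing all signals by that limit, we may treat it as exactly $1$. We may also extend each register to $t<0$ by its value at $0$. Both changes are absorbed by the error terms of (7) and by arbitrarily small initial errors.

**Lemma C.1.** *The constants can be chosen so that the following holds in the cut system. All $y_j$ are $O(1+\|X_0\|+t^2)$, and $y_w=\tilde g-G+O(\varepsilon)$. If the machine never halts, then $y_w\le-1$ at all times. If it halts, then $\tilde g$ reaches $G-1$, and $d\tilde g/dt\ge\omega/8$ from then on.*

*Proof.* We use the slow time $\tau=\omega t$, with primes for derivatives. For $\omega\le1/8$, the moment bound in (6) gives
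$$|\tilde f(\tau)-f(\tau)|\le C\omega\sup_{\tau'\le\tau}e^{-(\tau-\tau')}|f'(\tau')|\tag{12}$$
for every Lipschitz function $f$.

**The clock.** The registers $u$ and $v$ have bounded derivatives. By (12),
$$u'=-\mathrm{sat}(v)+\tfrac12\mathrm{sat}(u)+O(\omega),\qquad v'=\mathrm{sat}(u)+\tfrac12\mathrm{sat}(v)+O(\omega).$$
Take $\omega$ so small that these errors are below $0.1$.

Starting from $(0,-R')$ with $R'$ large, $u$ reaches $1$ within time $3$. After that, $u'\ge1.4$ and $0.4\le v'\le0.6$ until $v=-1$. Then $v$ reaches $0$ within a further time $3$, while $u$ keeps increasing. This quarter turn lasts at least $R'$ and ends with $u\ge2R'$.

The unperturbed field commutes with quarter rotations, so the argument repeats. Let $0=\tau_0<\tau_1<\cdots$ be the zeros of $u$, and call $[\tau_j,\tau_{j+1}]$ *phase $j$*. Phase $j$ lasts at least $2^jR$. On it $u$ has sign $(-1)^j$, and $|u|\ge2B$ except within time $C$ of its ends.

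**The gates.** For real $a$ and $b$, we have $(a+b/2)_+-(a-b/2)_+=\Lambda b$ with $\Lambda\in[0,1]$. Here $\Lambda=1$ if $a\ge|b|/2$, and $\Lambda=0$ if $a\le-|b|/2$. Coordinatewise, therefore,
$$\zeta'=\Lambda_\zeta\,\psi*(\xi+\Delta(\tilde\xi)-\zeta)+O(\varepsilon e^{-\tau}),\qquad\xi'=\Lambda_\xi\,\psi*(\zeta-\xi)+O(\varepsilon e^{-\tau}).$$
We work up to the first time at which one of these two convolutions reaches $B$ in sup-norm, and show that this time is infinite. Before it, $\xi$ and $\zeta$ are $C$-Lipschitz.

In even phases $\Lambda_\xi=0$, and we call $\zeta$ active. In odd phases $\Lambda_\zeta=0$, and we call $\xi$ active. The factor $\Lambda$ of the active register equals $1$ except within time $C$ of the ends of the phase.

**One phase.** Assume inductively that both registers start phase $j$ within $1/12$ of their intended values. For $(\xi,\zeta)$, these are $(X_i,X_i)$ if $j=2i$, and $(X_i,X_{i+1})$ if $j=2i+1$.

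The passive register stays within $O(\varepsilon e^{-\tau})$ of its final value in the phase. In phase $2i$, it follows from (12) that $\Delta(\tilde\xi)=\Delta(X_i)$ throughout. Define the *target* to be the final passive value, plus $\Delta(X_i)$ in phase $2i$.

Let $e$ be one coordinate of the active register minus its target. The Lipschitz history before $\tau_j$ contributes $O(\omega e^{-(\tau-\tau_j)})$ to the convolution of the passive terms. Hence
$$e'=-\Lambda e-\Lambda(\tilde e-e)+O(\omega e^{-(\tau-\tau_j)}).\tag{13}$$
By (12), $\tilde e-e=O(\omega)$, so
$$|e(\tau)|\le|e(\tau_j)|+O(\omega).\tag{14}$$
Thus $\|\zeta-\xi\|_\infty\le3$. By (12) and the choice of $B$, both convolutions remain strictly below $B$, as required.

Now let $Y$ be the supremum of $e^{(\tau-\tau_j)/2}|e'(\tau)|$ over the phase. By (12), the last two terms of (13) are at most $C\omega(1+Y)e^{-(\tau-\tau_j)/2}$. The integral of $\Lambda$ over any subinterval is at least its length minus $C$. Variation of constants therefore gives
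$$|e(\tau)|\le C(1+\omega Y)e^{-(\tau-\tau_j)/2}.$$
Substituting into (13) yields $Y\le C(1+\omega Y)$, so $Y\le2C$ for small $\omega$. We conclude that
$$|e(\tau)|\le Ce^{-(\tau-\tau_j)/2}.\tag{15}$$

Since $\Delta$ is locally constant, earlier errors are copied without amplification. The total error at the end of any phase is thus at most the initial error plus $O(\varepsilon)+C\sum_je^{-2^jR/2}$. This is below $1/12$ for large $R$ and small $\varepsilon$, which closes the induction.

All registers grow at most linearly. The same then holds for the relays, and the individual integrators grow at most quadratically.

**Detecting the halt.** Before the phase in which $\xi$ receives the halting configuration, (14) gives $\xi^{\rm halt}\le1/4+O(\omega)$. Until then $g=O(\varepsilon)$. This proves the non-halting claim when $G\ge2$.

If that phase occurs, (14) and (15) show that $\xi^{\rm halt}\ge0.7$ at all times more than $C$ after its start. From then on $g'\ge1/6$, while $g'\le2$ at all times. Up to $O(\varepsilon)$, the function $g'$ is $C$-Lipschitz, so $\tilde g'=g'+O(\omega)\ge1/8$. Choosing $G\ge2C+2$ ensures that $\tilde g$ reaches $G-1$ only after this has begun. ∎

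### C.4. From the Cut System to Convergence or Divergence

Take $\lambda$ to be a small multiple of $1/(1+\|X_0\|)$. The ball in the theorem has center $Q^*+\lambda\bar x$ and radius $\lambda\varepsilon$. Let $x$ and $x^\circ$ solve (2) and the cut system, respectively, from the same point of this ball.

By Proposition 4.2 and Lemma C.1, the interior errors of $x^\circ$ tend to zero, and they never exceed $1/5$ if $\lambda$ is small enough. The corridor and hub obey tabular equations, so the same holds there. In particular, action 1 is always maximal at the hub for $x^\circ$.

Hence $x=x^\circ$ up to the first zero $T$ of
$$\Theta(t)=x^\circ(s_w,1)-V^\circ(s_w).$$
If the machine never halts, then $T=\infty$ and $x\to0$.

Suppose now that the machine halts, so that $T<\infty$. Write $\langle f\rangle=\int_T^\infty e^{-(t-T)}f(t)\,dt$. By Lemma C.1, $\lambda^{-1}e^t\Theta(t)\ge\omega(t-T)/9-O(\varepsilon)$ for $t\ge T$. Therefore
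$$\langle\Theta\rangle\ge\lambda e^{-T}\big(\omega/36-O(\varepsilon)\big).\tag{16}$$

Assume, for a contradiction, that $x$ is bounded. Let a prefix $\mathrm d$ denote a quantity for $x$ minus the same quantity for $x^\circ$. Since $h\ge x(o,1)$, comparison in the equation of $(o,1)$ gives $\mathrm dh\ge0$. Hence $\mathrm dx\ge0$ on the interior side actions, and $\mathrm dV(s_w)\ge0$. Put
$$\eta=\langle\mathrm dh\rangle,\qquad\sigma=\langle\mathrm dV(s_w)\rangle.$$
Both are finite. Below, $C$ may depend on $\gamma$ and $W$, but not on $n$ or $\omega$.

**Feedback through the hub is negligible.** For a pair with a tabular equation, $\langle|\mathrm dx(s,a)|\rangle\le\gamma\,\mathbb E\langle|\mathrm dV(s')|\rangle$. Because $\pi_b$ is uniform, $\mathrm dx$ is the same for all side actions at a state, and for all actions at a corridor state. Along a line this gives
$$\langle|\mathrm dV(s_{j,n})|\rangle\le\gamma^n\langle|\mathrm dV(s_j)|\rangle+C\eta.$$
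By (11) and (10), it follows that
$$\begin{aligned}\langle|\mathrm dx(s_i,1)|\rangle&\le C\textstyle\sum_j|W_{ij}|\langle|\mathrm dV(s_j)|\rangle+Cc\eta&&\text{for a relay},\\ \langle|\mathrm dx(s_i,1)|\rangle&\le\omega\langle|\mathrm dV(s_j)|\rangle+\eta&&\text{for an integrator with source }j.\end{aligned}$$
Apart from the self-loop at $w$, every cycle of the network passes through an integrator. For small $\omega$, these inequalities therefore give $\langle|\mathrm dV(s_j)|\rangle\le Cc\eta$ for all $j\ne w$.

Every interior state then satisfies $\langle|\mathrm dV(s)|\rangle\le C(\sigma+c\eta)$. For group states we use $c/M\le1$. Passing through the corridor to the hub, we obtain
$$\eta\le\gamma\eta+C\gamma^L(\sigma+c\eta).$$
Since $c\gamma^L\le C\gamma^n$, this implies $c\eta\le C\gamma^n\sigma$ for large $n$.

**The loop at $w$ has gain at least two.** Along the line of $w$,
$$\mathrm dV\ge x(\cdot,1)-V^\circ\ge\mathrm dx(\cdot,1)-O(\lambda\varepsilon e^{-t}).$$
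Each stage of this line, and the relay equation (11), has positive gain at $z=1$. Taking Laplace transforms at $z=1$ and using (6), we find for large $n$ that
$$\langle\mathrm dx(s_w,1)\rangle\ge-200\Psi(1)\sigma-Cc\eta-O(\lambda\varepsilon e^{-T})\ge\sigma-O(\lambda\varepsilon e^{-T}).$$
On the other hand, $x(s_w,1)\le V(s_w)$ says that $\Theta+\mathrm dx(s_w,1)\le\mathrm dV(s_w)$. Hence $\langle\Theta\rangle\le O(\lambda\varepsilon e^{-T})$. This contradicts (16) once $\varepsilon$ is small enough, and the required smallness does not depend on $T$. Thus $x$ is unbounded.

**The size of the instance.** Given $|\mathcal S|$, take the largest $n$ with $4m^n\le|\mathcal S|$, and put all spare states in the corridor. For large $|\mathcal S|$ we have $L\ge2n$ and $N\asymp m^n$. Therefore
$$\delta=O(\gamma^{-n}m^{-n/2})=O(N^{-\kappa}).$$
All constants depend only on the fixed instance, so the ball is computable from $X_0$. This proves part 1.

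### C.5. Putting Together

We transfer part 1 to the algorithm by a shadowing argument, as in Benaïm (1999). Return to the original time scale, and index the iterates from $k_0$, so that $\alpha_k=1/k$.

By Jensen's inequality and stationarity,
$$\|D(\Gamma(x)-\Gamma(x'))\|\le\max_s\mu(s)\,\|x-x'\|.$$
By Lemma 4.1, $F$ is therefore Lipschitz with constant at most $4/n\le1/10$. Let $\Xi_t$ be its flow, and put $t_k=\sum_{j=k_0}^{k-1}1/j$.

Work on the event of Lemma A.1, with $k_0$ large. From (8) we get $1+\|\check x_k\|\le C(k/k_0)^{1/10}$, and then
$$\|\check x_{k+1}-\Xi_{1/k}(\check x_k)\|\le Ck^{-4/3}(k/k_0)^{1/10}.$$
The maps $\Xi_{\pm t_k}$ are $C(k/k_0)^{1/10}$-Lipschitz. The points $z_k=\Xi_{-t_k}(\check x_k)$ thus satisfy
$$\|z_{k+1}-z_k\|\le Ck^{-4/3}(k/k_0)^{1/5}.$$
They converge to a point $z$ with $\|z-z_k\|\le Ck^{-1/3}(k/k_0)^{1/5}$. Consequently,
$$\|z-x_{k_0}\|\le Ck_0^{-1/3},\qquad\|x_k-\Xi_{t_k}(z)\|\le Ck^{-1/3}(k/k_0)^{3/10}\to0.$$
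Choose $k_0$ with $Ck_0^{-1/3}<\min(\lambda\varepsilon,\epsilon)$. With probability at least $1-\epsilon$, the iterates are then asymptotic to a solution of (2) that starts in the ball. Part 2 follows from part 1. ∎

## Appendix D. Proof of Theorem 3.3

**The instance.** Take a network in which every node is a relay, and modify Example 4.1 as follows.

- In row $(s_i,1)$, use the entries $(c+1)/M$ on $\mathcal G_i^+$ and $-c/M$ on $\mathcal G_i^-$. Let $a$ be the vector of these entries. Then $\delta:=\|a\|=O(N^{-\kappa})$.
- Put $A'=4(1+\delta^2)\gamma^{-n-1}$. Let action 1 move to $s_{j,n}$ with probability $A'(W_{ij})_+/(c+1)$ from $\mathcal G_i^+$, and with probability $A'(-W_{ij})_+/c$ from $\mathcal G_i^-$. These probabilities sum to at most one when $\delta\le1$.
- Delete the $J$ columns $(s_i,1)$.

The stationary probabilities are still as in Lemma 4.1. The entries of $a$ sum to one, so $Q^*$ lies in the range of $\Phi$.

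**The iteration.** The projection acts only on the blocks formed by $(s_i,1)$ and the action-1 pairs of its two groups. All pairs in a block have the same stationary probability. If $b$ is the vector of group values and $b_0$ is the relay value before projection, least squares gives the projected relay value $(a^\top b+\delta^2b_0)/(1+\delta^2)$.

Start with errors $y^0_i$ at $(s_i,1)$, errors $y^0_i/(c+1)$ at the action-1 pairs of $\mathcal G_i^+$, and zero errors elsewhere. This table lies in the range of $\Phi$.

Truncation bounds all errors by $2r$. The side actions at the hub therefore have errors at most $2r\gamma^L<1/2$. By induction, $h$ and all interior side-action errors remain zero. Values travel one state per iteration along the lines.

By the choice of $A'$, the relay errors vanish except at the times $j(n+1)$. At those times they satisfy
$$y^{j+1}=W(y^j)_+,\tag{17}$$
with each coordinate truncated to $[-3r/2,r/2]$.

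**The program.** Use the counter machine of Appendix C.3. The nodes are a scale $z$, a vector $\xi$, the quantities $3f(\xi)-z$ and $3f(\xi)-2z$ for each $f$ occurring in $\Delta$, and one further node $w$. Their number $J$ is an absolute constant. For $z>0$ and $\xi\ge0$, the update
$$z\mapsto\frac z2,\qquad\xi\mapsto\frac{\xi+z\Delta(\xi/z)}2,\qquad w\mapsto2w_++\xi^{\rm halt}$$
makes every new node value a linear function of the positive parts of the old ones. It therefore has the form (17).

Start from $z=\lambda$, $\xi=\lambda X_0$ and $w=0$, where $\lambda$ is a small multiple of $1/(1+\|X_0\|)$. No node other than $w$ is ever truncated, and $\xi^j=\lambda2^{-j}X_j$.

If the machine never halts, then $w$ stays zero and $y^j\to0$. Hence $\hat Q_t\to Q^*$.

If it halts, then $w$ becomes positive and at least doubles until it reaches $r/2$. From then on, the error at $(s_w,1)$ equals $r/2$ at multiples of $n+1$ and $0$ at all other times. Hence $\hat Q_t$ has no limit.

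Finally, the vector with $w=r/2$ and all other nodes zero is a fixed point of (17). Hold the relay errors at these values, and fill in the lines, the groups, the corridor and the side actions of the hub, in that order. The result is a fixed point of (3) different from $Q^*$. ∎
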